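# How much of the past is needed for the best prediction of a Gaussian process?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stationary Gaussian process, we compare the best prediction of $Y_n$ from the whole sample with the best prediction from a sliding window of the last $k_n$ observations. We determine exactly which windows make the difference tend to zero almost surely for all processes with covariances $O(\exp(-bj^a))$. For $a>1/2$ the condition is $k_n/\ln n\to\infty$. For $a=1/2$ it is $k_n/(\ln n)^{\max(1,4\pi/b^2)}\to\infty$. For $a<1/2$ it is $n-k_n=O(n/\ln n)$, so no fixed fraction of the sample may be discarded. The last case disproves a conjecture of Györfi and Sancetta. We also show that, for each nondeterministic process and the window $(\ln n)^{1/\gamma}$, the little-$o$ form of their condition on the partial autocorrelations is both necessary and sufficient.

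## 1 The problem

Consider a real, centred, stationary Gaussian process $\{Y_n\}_{-\infty}^{\infty}$ with covariances $r(j)$, where $r(0)>0$. A predictor of $Y_n$ based on $Y_1^{n-1}=(Y_1,\dots,Y_{n-1})$ is strongly consistent if its distance from $\mathbf E\{Y_n\mid Y_1^{n-1}\}$ tends to zero a.s. The usual candidates fit an autoregression of order $k_n$. Even with exact coefficients, they are left with the approximation error

$$I_n=\mathbf E\{Y_n\mid Y_1^{n-1}\}-\mathbf E\{Y_n\mid Y_{n-k_n}^{n-1}\}.$$

We ask for which $k_n$ a bound on the covariances alone forces $I_n\to0$ a.s.

Schäfer [14] obtained strong consistency with $k_n=n^{1/4}$ when the MA($\infty$) coefficients are absolutely summable and the spectral density is bounded away from zero. Györfi and Sancetta [8] proposed replacing such assumptions by covariance decay. They showed that $k_n=(\ln n)^{1-\delta}$ is too short for $Y_n=Z_n-Z_{n-1}$, where the $Z_n$ are i.i.d. standard normal. Their Propositions 2 and 3 give two conditions under which $k_n=(\ln n)^{(1+\delta)/\gamma}$ is long enough. The second is $\sum_{j>k}\alpha^2(j)=O(k^{-\gamma})$, where $\alpha(j)$ is the partial autocorrelation. Each condition implies

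$$\sigma_k^2-\sigma_\infty^2=O(k^{-\gamma}), \tag{1}$$

where $\sigma_k^2$ is the mean squared error of the best prediction from $k$ past values. Remark 1 of [8] conjectures that both conditions hold whenever $r(j)$ decays polynomially.

The rate in (1) has a long history (cf. Babayan and Ginovyan [2]). Ibragimov and Solev [10] found the order $1/k$ for spectral densities with zeros of power type. Rosenblatt [12] found power rates for a density with zeros of type $e^{-c/|\theta|}$, and Babayan, Ginovyan and Taqqu [3] extended his result. Borichev, Kononova and Sodin [4] estimated $\ln\sigma_k$ up to constant factors for wide classes of deep zeros. These results start from information about the zeros of the density, which a covariance bound does not prescribe. We know of no earlier necessary and sufficient condition on $k_n$ under such a bound.

Call an integer sequence $0\le k_n\le n-1$ a *window* if $k_n\to\infty$ and $k_{n+1}-k_n\in\{0,1\}$ for all large $n$. Thus the window does not shrink, and discarded observations are not taken back. For $a,b>0$, let $\mathcal C(a,b)$ be the class of processes as above with $r(j)=O(e^{-bj^a})$. All of them are ergodic.

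**Theorem 1.** *Let $k_n$ be a window. Then $I_n\to0$ a.s. for every process in $\mathcal C(a,b)$ if and only if*

$$\begin{cases} k_n/\ln n\to\infty & \text{when } a>1/2,\\[2pt] k_n/(\ln n)^{\max(1,\,4\pi/b^2)}\to\infty & \text{when } a=1/2,\\[2pt] n-k_n=O(n/\ln n) & \text{when } a<1/2.\end{cases}$$

*If $a<1/2$ and the condition fails, then $\limsup_n|I_n|=\infty$ a.s. for some purely nondeterministic process in the class.*

So the conjectured polylogarithmic windows suffice precisely when $a\ge1/2$. With covariances $O(\exp(-j^{0.49}))$, dropping the oldest one percent of the sample can already make the error unbounded.

The second result is a converse that applies to one process at a time.

**Theorem 2.** *Let $\gamma>0$ and $k_n=\lfloor(\ln n)^{1/\gamma}\rfloor$ for large $n$. For every centred stationary Gaussian process with $\sigma_\infty>0$,*

$$I_n\to0\ \text{ a.s.}\quad\Longleftrightarrow\quad \sum_{j>k}\alpha^2(j)=o(k^{-\gamma}).$$

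Both theorems concern the approximation error. We do not treat the estimation of the coefficients or the existence of a universally strongly consistent predictor.

Section 2 collects the tools. Sections 3 and 4 prove Theorem 1, and Section 5 proves Theorem 2.

## 2 Prediction from a finite past

Write $z=e^{i\theta}$ for points of the unit circle $\mathbb T$ and $m$ for normalized Lebesgue measure on $\mathbb T$. Unless indicated otherwise, integrals are taken with respect to $m$, and $\|\cdot\|$ is the norm of $L^2(m)$. The positive constants $c,C$ may change from line to line.

Let $\mu$ be the spectral measure and $f$ the density of its absolutely continuous part. We always have $\int f>0$. A singular part is allowed only in Lemma 1 and Section 5. Put

$$e_n^{(k)}=Y_n-\mathbf E\{Y_n\mid Y_{n-k}^{n-1}\}=Y_n-\sum_{j=1}^kc_j^{(k)}Y_{n-j},\qquad \Phi_k(z)=1-\sum_{j=1}^kc_j^{(k)}z^j.$$

We use the following standard facts (cf. Brockwell and Davis [5], Simon [15]). The polynomial $\Phi_k$ has no zeros in the closed unit disc. The densities $\sigma_k^2/|\Phi_k|^2$ reproduce the covariances $r(j)$ for $|j|\le k$. Moreover,

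$$\sigma_k^2=\int|\Phi_k|^2d\mu=\min_{\deg P\le k,\ P(0)\ne0}\frac{\int|P|^2d\mu}{|P(0)|^2},\qquad \sigma_k^2\downarrow\sigma_\infty^2=\exp\int\ln f. \tag{2}$$

We have $\mathbf{Var}(e_n^{(k)}-e_n^{(l)})=|\sigma_k^2-\sigma_l^2|$ and $I_n=e_n^{(k_n)}-e_n^{(n-1)}$. As in [8], the Gaussian tail bound and the Borel–Cantelli lemma give

$$(\sigma_{k_n}^2-\sigma_{n-1}^2)\ln n\to0\quad\Longrightarrow\quad I_n\to0\ \text{ a.s.} \tag{3}$$

For a converse we must exclude the possibility that the variance sits in a few narrow spectral peaks. We therefore use the truncated variance

$$V_K(k,l)=\int\min\big(|\Phi_k-\Phi_l|^2f,\ K\big).$$

**Lemma 1.** *There is a universal sequence $\varepsilon_M\to0$ with the following property. Let $J$ be a set of $M$ times, let $r(0)\le K\le M^{1/20}$, and suppose that $V_K(k_n,n-1)\ge\beta\ge(\ln M)^{-2}$ for all $n\in J$. Then*

$$\mathbf P\Big\{\max_{n\in J}|I_n|>\tfrac12\sqrt{\beta\ln M}\Big\}\ge1-\varepsilon_M.$$

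*Proof.* Let $M$ be large, and cut $[0,K]$ into $\lfloor M^{1/10}\rfloor$ equal intervals. On some $J'\subset J$ with $|J'|\ge M^{4/5}$, each of $\sigma_{k_n}^2$ and $\sigma_{n-1}^2$ stays in a single interval. Let $(k,l)=(k_n,n-1)$ for one $n\in J'$, and put $X_t=e_t^{(k)}-e_t^{(l)}$. Then $\mathbf{Var}(I_n-X_n)\le8M^{-1/20}$ on $J'$. Hence, with probability tending to one,

$$\max_{n\in J'}|I_n-X_n|\le M^{-1/50}=o\big(\sqrt{\beta\ln M}\big).$$

The stationary process $X$ is distributed as a sum $X'+X''$ of independent centred Gaussian processes, where $X'$ has a spectral density $g\le K$ with $\int g=\beta$. By Parseval's identity, the squared autocorrelations of $X'$ sum to at most $K/\beta$. So at most $4K/\beta$ lags have correlation above $1/2$. A greedy choice gives $J''\subset J'$ with $|J''|\ge M^{7/10}$ on which all pairwise correlations are at most $1/2$.

By Slepian's inequality [16], raising these correlations to $1/2$ makes the maximum stochastically smaller. Thus $\max_{J''}X'_n$ stochastically dominates $\sqrt{\beta/2}\,(\xi_0+\max_{1\le i\le|J''|}\xi_i)$, where the $\xi_i$ are i.i.d. standard normal. This exceeds $0.8\sqrt{\beta\ln M}$ with probability tending to one. Finally, by Anderson's inequality [1], adding $X''$ cannot increase the probability of a centred cube. □

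Call a smooth density $f$ *$K$-regular* if $f\le K$, $|df/d\theta|\le K$, and $m\{f<e^{-x}\}\le K/x$ for all $x>0$. The next lemma is a quantitative version of an argument of Máté, Nevai and Totik [11].

**Lemma 2.** *If $f$ is $K$-regular and $2\le k\le l$, then*

$$V_{4K}(k,l)^{1/2}\ge(\sigma_k^2-\sigma_l^2)^{1/2}-C_K\,\sigma_k/\sqrt{\ln k},$$

*where $C_K$ depends only on $K$.*

*Proof.* Let $\tau=k^{-1/4}$, and let $F\ge0$ be the Fejér mean of degree $k$ of $1/(f+\tau)$. The derivative of $1/(f+\tau)$ is bounded by $K\sqrt k$, so the uniform error of this mean is $O(k^{-1/2}\ln k)$. Therefore

$$\varepsilon:=\int|Ff-1|\le\sqrt\tau+m\{f<\sqrt\tau\}+O(k^{-1/3})\le C/\ln k,$$

with $C$ depending only on $K$. Put $\phi=|\Phi_k|/\sigma_k$. Then $\int\phi^2f=1$ and $\int F\phi^{-2}=\int Ff\le1+\varepsilon$. The arithmetic-geometric mean inequality gives

$$2\phi\sqrt f+F\phi^{-2}\ge3(Ff)^{1/3}\ge3-3|Ff-1|.$$

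Hence $\int\phi\sqrt f\ge1-2\varepsilon$, and so $\|\phi\sqrt f-1\|^2\le4\varepsilon$. The same argument applies to $l$. Consequently, the positive part of $|\Phi_k-\Phi_l|\sqrt f-2\sigma_k$ has norm at most $C_K\sigma_k/\sqrt{\ln k}$. Since $4\sigma_k^2\le4K$, the claim follows. □

We also need two classical ways of bounding $\sigma_k$. The first uses Taylor polynomials of an outer function, as in [4]. Let $\mathcal A_y=\{e^{-y}\le|z|\le e^y\}$, where $0<y\le1$.

**Lemma 3.** *Let $u$ be holomorphic near $\mathcal A_y$, real on $\mathbb T$, and bounded in modulus by $U$ on $\mathcal A_y$. For every $k$ there is a polynomial $R$ of degree at most $k$ such that*

$$R(0)=\exp\int u,\qquad |R|\le e^u+y^{-1}e^{3U-ky}\ \text{ on }\mathbb T.$$

*Proof.* Put $h(z)=\hat u(0)+2\sum_{j\ge1}\hat u(j)z^j$. Then $h(z)+\overline{h(1/\bar z)}=2u(z)$ on $\mathcal A_y$, and $|\operatorname{Re}h|\le U$ in the unit disc. Thus $|e^h|\le e^{3U}$ on $|z|=e^y$. Take for $R$ the Taylor polynomial of $e^h$ and apply Cauchy's estimates. □

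From now on $s=|\sin(\theta/2)|$. The function $s^2=(2-z-1/z)/4$ extends holomorphically to $z\neq0$, and direct calculation gives

$$\operatorname{Re}s^2\ge-\frac{y^2}2\ \text{ on }\mathcal A_y,\qquad \int\frac y{y^2+s^2}=\frac1{\sqrt{1+y^2}},\qquad \int\frac1{\sqrt{y^2+s^2}}=\frac2\pi\ln\frac1y+O(1). \tag{4}$$

**Lemma 4.** *Let $f=F(s)$ be bounded, let $0<v<1$, and put $s_v=\sqrt{v^2+(1-v^2)s^2}$. Then*

$$\ln\sigma_k^2\ge(k+\tfrac12)\ln(1-v^2)+\int\ln\frac{s\,F(s_v)}{s_v}.$$

*Proof.* For $0<\theta<2\pi$, define $\psi\in(0,2\pi)$ by $\cos(\psi/2)=\sqrt{1-v^2}\cos(\theta/2)$. Then $\sin(\psi/2)=s_v$ and $\psi'=\sqrt{1-v^2}\,s/s_v$. This map sends $m$ to the equilibrium measure of the arc $\{s\ge v\}$, whose capacity is $\sqrt{1-v^2}$. Frostman's theorem (cf. Saff and Totik [13]) therefore gives $\int\ln|e^{i\psi}-\zeta|^2\ge\ln(1-v^2)$ for every $\zeta\in\mathbb C$.

On $\mathbb T$, $|\Phi_k|$ is the modulus of a monic polynomial of degree $k$. Hence $\int\ln|\Phi_k(e^{i\psi})|^2\ge k\ln(1-v^2)$. Now apply Jensen's inequality to $\sigma_k^2\ge\int|\Phi_k(e^{i\psi})|^2F(s_v)\psi'$. □

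## 3 Covariance decay with $a<1/2$

We begin with the counterexample. Opening a spectral gap of width $w$ lowers the prediction error by an amount that does not depend on $w$, but the gain appears only at orders near $w^{-2}$. We open infinitely many nested gaps.

**Proposition 1.** *Let $0<a<1/2$ and $b>0$, and let $k_n$ be a window with $\limsup_n(n-k_n)(\ln n)/n=\infty$. Then $\mathcal C(a,b)$ contains a purely nondeterministic process with $\limsup_n|I_n|=\infty$ a.s.*

*Proof.* *Step 1: building blocks.* Choose $p\in(0,1)$ with $a<p/(1+p)$. For $0\le w\le1/2$, put

$$g_w=\exp\big(-(s-w)^{-p}\big)\ \text{ if }s>w,\qquad g_w=0\ \text{ otherwise}.$$

Let $\theta_w=2\arcsin w$. In the strip $\theta_w<\operatorname{Re}\theta<2\pi-\theta_w$, the function $\sin(\theta/2)-w$ has positive real part. So $g_w$ has a bounded holomorphic extension to this strip.

For $j\ge1$, move the path of $\int g_w(\theta)e^{ij\theta}d\theta$ to the two segments joining $\theta_w$ and $2\pi-\theta_w$ to $\pi+i(\pi-\theta_w)$. At height $x$ on this path, $|\sin(\theta/2)-w|\le Cx$. The modulus of the integrand is then at most $\exp(-\cos(p\pi/2)(Cx)^{-p}-jx)$. Hence, uniformly in $w$,

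$$|\hat g_w(j)|\le C\exp\big(-cj^{p/(1+p)}\big). \tag{5}$$

Put $\lambda_0=\int\ln g_0-1$, which is finite because $p<1$. Call $f$ *admissible* if:

- $f=h+\epsilon g_0$, where $\epsilon>0$ and $h$ is a finite nonnegative combination of functions $g_w$ with $w>0$;
- the coefficients, including $\epsilon$, sum to less than 2;
- $\int\ln f>\lambda_0$.

Admissible densities satisfy (5) with a common constant. By (5) and Markov's inequality, they are all $K$-regular for one fixed $K$.

*Step 2: opening a gap.* Let $f=h+\epsilon g_0$ be admissible and put $\lambda=\int\ln f$. Fix $\kappa>0$ with $\lambda-82\kappa>\lambda_0$. For a large integer $N$, set

$$w=\sqrt{\kappa/(4N)},\qquad f_N=h+\epsilon g_w+\epsilon e^{-41\kappa/w}g_0.$$

Then $f_N\to f$ uniformly. The set $\{s\le2w\}$ has measure at most $2w$, and on it $\ln f_N\ge\ln(\epsilon g_0)-41\kappa/w$. Elsewhere $\ln f_N\ge\ln\epsilon-(2/s)^p$. Dominated convergence gives $\liminf\int\ln f_N\ge\lambda-82\kappa$. Thus $f_N$ is admissible for large $N$.

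Apply Lemma 4 to $f_N$ with $k=N$ and $v=2w$. The first term tends to $-\kappa$. Since $s_v-w\ge s/2$ and $s\le s/s_v\le1$, dominated convergence applies to the integral. Therefore

$$\liminf_N\sigma_N^2(f_N)\ge e^{\lambda-\kappa}. \tag{6}$$

Next put $y=w/4$ and

$$u=\kappa\left(\frac{2y}{y^2+s^2}-\frac{4y}{16y^2+s^2}\right).$$

We have $u\le0$ where $s\ge w$. By (4), $\int u\to\kappa$, and $|u|\le20\kappa/w$ on $\mathcal A_y$. Take $k=990N$ in Lemma 3, so that $ky>61\kappa/w$. We obtain a polynomial $R$ with $R(0)\to e^\kappa$ and $|R|\le e^u+o(1)$ uniformly.

Where $s\ge w$, this gives $|R|\le1+o(1)$. Where $s<w$, we have $f_N\le2e^{-41\kappa/w}$ for large $N$, while $|R|^2\le4e^{40\kappa/w}$. Hence $|R|^2f_N\le f+o(1)$ uniformly on $\mathbb T$. Use $R\Phi_l$ in (2), where $\Phi_l$ belongs to $f$. Letting first $N\to\infty$ and then $l\to\infty$ gives

$$\limsup_N\sigma_{1000N}^2(f_N)\le e^{\lambda-2\kappa}. \tag{7}$$

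By (6) and (7), there is $\Delta>0$ such that $\sigma_N^2(f_N)-\sigma_{1000N}^2(f_N)\ge\Delta$ for all large $N$.

*Step 3: large errors.* Let $N$ run through a sequence along which $d=N-k_N$ satisfies $(d/N)\ln N\to\infty$. Considering $d\le N/2$ and $d>N/2$ separately, we see that also $(d/N)\ln k_N\to\infty$.

Put $M=\lfloor d/2\rfloor$. By Step 2 there is $l\ge N$ with

$$\sigma_l^2(f_N)-\sigma_{l+M}^2(f_N)\ge\frac{\Delta M}{1000N}.$$

For $n\in J=\{l+M+1,\dots,l+2M\}$, the window property gives $k_N\le k_n\le n-d\le l$, while $n-1\ge l+M$. For large $N$, Lemma 2 therefore yields

$$V_{4K}(k_n,n-1)\ge\beta:=\frac{\Delta M}{2000N}\qquad(n\in J).$$

Since $\beta\ln M\to\infty$, Lemma 1 shows that, under $f_N$, $\max_{n\in J}|I_n|$ tends to infinity in probability.

*Step 4: iteration.* Start with $f^{(0)}=g_0$. Given $f^{(i-1)}$, Steps 2 and 3 provide an admissible $f^{(i)}$, arbitrarily close to $f^{(i-1)}$ in the uniform norm, and a finite set $J_i$ such that

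$$\mathbf P\Big\{\max_{n\in J_i}|I_n|>i\Big\}>1-2^{-i} \tag{8}$$

under $f^{(i)}$. The law of $(I_n)_{n\in J_i}$ depends continuously on the density, and the event in (8) is open. Hence (8) persists for all densities within some uniform distance $\eta_i>0$ of $f^{(i)}$.

Choose the successive densities with $\sup|f^{(i)}-f^{(i-1)}|\le2^{-i}\min(1,\eta_1,\dots,\eta_{i-1})$. Their uniform limit $f^*$ satisfies (8) for every $i$, so $\limsup_n|I_n|=\infty$ a.s. It also satisfies the Fourier bound (5), so the process belongs to $\mathcal C(a,b)$. Fatou's lemma, applied to $\ln(2/f^{(i)})$, gives $\int\ln f^*\ge\lambda_0$. Thus the process is purely nondeterministic. □

*Remark 1.* Take $k_n=\lfloor n/2\rfloor$. By (3), the resulting process violates (1) for every $\gamma>0$. It therefore satisfies neither of the two conditions in [8], although its covariances decay faster than every power. This disproves the conjecture in Remark 1 of [8].

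The order $n/\ln n$ in Proposition 1 is exact because of the following approximate convexity of $\sigma_k^2$. Nothing is assumed about the zeros of $f$.

**Proposition 2.** *For any $a,b>0$ and any process in $\mathcal C(a,b)$, there are $c,C>0$ and $\delta_n\to0$ such that*

$$\sigma_k^2-\sigma_n^2\le\delta_n\frac{n-k}n+Cn^{-c}\qquad(n/2\le k\le n).$$

*Proof.* We would like to use a fractional power of $\Phi_n$ in (2). We form the power at the level of subharmonic functions, as in weighted potential theory [13], and return to a polynomial by Hörmander's $\bar\partial$ method.

Assume without loss of generality that $a\le1$ and that $n$ is large. The letter $\nu$ denotes any quantity that is $O(n^{-c})$ for some $c>0$, uniformly in $k$.

*Step 1: a short whitening filter.* Put $\tau_j=\exp(-j^{a/2})$. Let $f_j$ be the Fourier sum of $f$ of degree $j$, plus $2\tau_j$. For large $j$,

$$f+\tau_j\le f_j\le f+3\tau_j.$$

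Set $d=\lfloor n^{1/20}\rfloor$ and $T=\lceil n^{4/a}\rceil$. Then $f_T\le f_d$ and $f_{d^2}\le f_d$. By the Fejér–Riesz theorem, $f_T=|D|^2$ and $f_d=|E|^2$. Here $D$ and $E$ are polynomials of degrees at most $T$ and $d$, positive at 0 and without zeros in the closed disc.

With $\rho=1-d^{-2}$, define

$$E_1(z)=(1+1/d)\rho^{-d}E(\rho z),\qquad A(z)=\frac1{E_1(z)}\prod_\zeta\big(1-(\rho z/\zeta)^{d^3}\big),$$

where $\zeta$ runs over the zeros of $E$ with multiplicity. Then $A$ is a polynomial of degree at most $d^4$. Since $\rho^{d^3}\le e^{-d}$, we have $|AE_1|\le1+1/d$ on $\mathbb T$. Also $|1-\rho x|\ge\rho|1-x|$ for $|x|\le1$, so $|E(\rho z)|\ge\rho^d|E(z)|$ on $\mathbb T$. Consequently,

$$|A|^2f_d\le1,\qquad \int|A|^2f_d\ge|A(0)E(0)|^2=1-\nu. \tag{9}$$

Put $S=A(0)^{-2}=(1+\nu)\exp\int\ln f_d$. Then $S\to\sigma_\infty^2$, and $\sigma_k^2\le S$ by (2) and (9). If $S\le1/n$, the required bound follows at once.

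Suppose that $S>1/n$. Since $f_d$ is uniformly bounded, Markov's inequality gives

$$m\{f_d<\sqrt{\tau_d}\}\le Cd^{-a/2}\ln n=\nu.$$

Outside this set, $f\ge(1-3\sqrt{\tau_d})f_d$. Hence (9) implies $\int|A|^2f\ge1-\nu$. Put

$$B=AD,\qquad H=\{z\in\mathbb T:|B(z)|^2\le1/2\}.$$

Since $|A|^2f\le|B|^2\le1$ on $\mathbb T$, we obtain

$$m(H)=\nu,\qquad \int_{\mathbb T\setminus H}\ln(1/|B|)=\nu. \tag{10}$$

We also need a polynomial of low degree that is small near $H$. Let $W$ be the Fejér–Riesz factor, normalized as above, of

$$|W|^2=\tfrac12\big(1+|A|^2f_{d^2}\big).$$

Then $\deg W\le n^{1/4}$ and $1/2\le|W|^2\le1$ on $\mathbb T$. Moreover, $W(0)=\exp\int\ln|W|\ge1-\nu$. As $|A|^2\le1/\tau_d$, we have $|A|^2f_{d^2}\le|B|^2+o(1)$, so $|W|^2\le3/4+o(1)$ on $H$. By Bernstein's inequality,

$$|W(z)|\le0.9\quad\text{whenever }\operatorname{dist}(z,H)\le1/n. \tag{11}$$

*Step 2: the fractional power.* Put

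$$\tilde\sigma^2=\sigma_n^2+1/n,\qquad Q=\frac{\Phi_nE_1}{(1+1/d)\tilde\sigma},\qquad q=\ln^+\frac{|Q|}T.$$

Since $|\Phi_n|\le2^n$ on $\mathbb T$ and $\tau_T\le e^{-n^2}$, we have $\|QB\|\le1$. The degree of $QB$ is at most $2T$, so $|QB|\le\sqrt{2T+1}\le T/2$ on $\mathbb T$. Thus $e^q|B|\le1$ on $\mathbb T$, and $q=0$ on $\mathbb T\setminus H$.

By (10) and the inequality $\ln x\le(x^2-1)/2$, applied to $|QB|$, we have $\int_{\mathbb T\setminus H}\ln|Q|\le\nu$. Therefore

$$\int q\ \ge\ \int_H\ln\frac{|Q|}T\ \ge\ \ln Q(0)-\nu\ \ge\ \frac12\ln\frac S{\tilde\sigma^2}-\nu. \tag{12}$$

Let $N=k-\sqrt n$ and $t=N/(n+d)$, so that $0<t<1$. In the closed unit disc, let $\varphi$ be the harmonic extension of $tq|_{\mathbb T}$. For $|z|>1$, put $\varphi(z)=\varphi(1/\bar z)+N\ln|z|$.

Since $t\deg Q\le N$, the maximum principle gives $\varphi\ge tq$ on $\mathbb C$, with equality on $\mathbb T$. The function $tq$ is subharmonic, so $\varphi$ has the sub-mean-value property at points of $\mathbb T$. It is harmonic elsewhere, and hence subharmonic on $\mathbb C$. The maximum principle also gives

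$$e^{\varphi(z)}|B(z)|\le\max(1,|z|)^{2T}. \tag{13}$$

Let $G$ be holomorphic in the disc with $|G|=e^\varphi$ and $G(0)>0$. Since $\varphi=0$ on $\mathbb T\setminus H$, the reflection $G(z)=1/\overline{G(1/\bar z)}$ extends $G$ holomorphically to $\mathbb C\setminus H$. Outside the disc, $|G|\le1\le e^\varphi$.

*Step 3: return to a polynomial.* Choose a smooth function $\chi:\mathbb C\to[0,1]$ that vanishes near $H$, equals 1 at distance at least $1/n$ from $H$, and satisfies $|\nabla\chi|\le Cn$. Put

$$\Gamma=\chi\,G\,W^{\lceil\ln^2n\rceil}.$$

The function $\bar\partial\Gamma$ is supported within distance $1/n$ of $H$. By (11), $|\bar\partial\Gamma|\le\eta e^\varphi$, where $\eta=Cn\,(0.9)^{\ln^2n}$ tends to zero faster than every power of $n$.

Hörmander [9, Theorem 4.4.2] proved that, for subharmonic $\varphi$ on $\mathbb C$, the equation $\bar\partial v=g$ has a solution with

$$\int_{\mathbb C}|v|^2e^{-2\varphi}(1+|z|^2)^{-2}\,dx\,dy\le\int_{\mathbb C}|g|^2e^{-2\varphi}\,dx\,dy$$

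whenever the right side is finite. We take $g=\bar\partial\Gamma$, for which the right side is at most $\eta^2$.

The function $R=\Gamma-v$ is entire. We have $|\Gamma|\le e^\varphi$ everywhere, and $\varphi(z)=N\ln|z|+O(1)$ as $z\to\infty$. Hence $|R|^2(1+|z|)^{-2N-4}$ is integrable over $\mathbb C$. It follows that $R$ is a polynomial of degree less than $N+1$.

If $\psi$ is smooth on a disc $\Omega$ with centre $z$ and radius $1/T$, the Cauchy–Pompeiu formula gives

$$|\psi(z)|\le C\Big(T\|\psi\|_{L^2(\Omega)}+T^{-1}\sup_\Omega|\bar\partial\psi|\Big).$$

Apply this to $\psi=vB$ at points of $\mathbb T$. By (13), $|vB|\le CT\eta$ there, and so $|RB|\le1+\nu$ on $\mathbb T$.

The function $v/G$ is holomorphic in $|z|<1/2$, so the mean value inequality gives $|v(0)|\le C\eta\,G(0)$. Together with $W(0)\ge1-\nu$ and (12), this yields

$$|R(0)|^2\ge(1-\nu)G(0)^2\ge(1-\nu)(S/\tilde\sigma^2)^t.$$

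The polynomial $RA$ has degree at most $k$, and $|RA|^2f\le|RB|^2$. By (2),

$$\sigma_k^2\le(1+\nu)S^{1-t}\tilde\sigma^{2t}\le(1-t)S+t\sigma_n^2+\nu.$$

Since $1-t=(n-k)/n+\nu$, the proposition holds with $\delta_n=S-\sigma_\infty^2$. □

If $n-k_n=O(n/\ln n)$, Proposition 2 gives $\mathbf{Var}(I_n)=o(1/\ln n)$. With (3) and Proposition 1, this proves Theorem 1 for $a<1/2$.

## 4 Covariance decay with $a\ge1/2$

Proposition 1 used a zero of infinite order at which $\ln f$ is integrable. This is impossible when $a=1/2$. The same exponent is critical in Carleson's uniqueness theory for analytic functions [6], and we measure the depth of the zero by the Laplace transform method familiar from quasianalytic classes. Throughout this section,

$$c_0=b^2/4,\qquad \gamma_0=b^2/(4\pi).$$

**Proposition 3.** *Consider a process in $\mathcal C(1/2,b)$. If $f$ has a zero of infinite order, then $\sigma_k^2=O(k^{-\gamma_0})$. Otherwise $\sigma_k^2-\sigma_\infty^2=O(1/k)$. In particular, (1) holds with $\gamma=\min(1,\gamma_0)$.*

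*Proof.* The density $f$ is infinitely differentiable. Suppose first that it has no zero of infinite order. This is the situation of [10], and we include a short argument.

There are finitely many zeros, each of even order. Hence $f=|D|^2\prod_{i=1}^q|1-\bar\zeta_iz|^2$ with $\zeta_i\in\mathbb T$. Here $D$ and $1/D$ are holomorphic in the disc and smooth up to the boundary, and $D(0)=\sigma_\infty$. Let $T_l$ be the Taylor polynomial of $\sigma_\infty/D$ of degree $l$, and put

$$u_i=\frac1l\sum_{j=1}^l(\bar\zeta_iz)^j,\qquad P=T_l\prod_{i=1}^q\frac{1-u_i}{1-\bar\zeta_iz}.$$

Then $P$ is a polynomial of degree at most $(q+1)l$, and $P(0)=1$. We have $|u_i|\le1$, $\|u_i\|^2=1/l$, and $T_lD=\sigma_\infty+O(1/l)$ uniformly. So $T_lD\prod_i(1-u_i)$ differs from its constant term $\sigma_\infty$ by $O(l^{-1/2})$ in norm. Thus $\int|P|^2f=\sigma_\infty^2+O(1/l)$, as required.

Now suppose that $f$ has a zero of infinite order. Rotation changes neither the minimum in (2) nor $|\hat f(j)|$, so we may place the zero at $\theta=0$. Then $\sum_j\hat f(j)j^p=0$ for all integers $p\ge0$. For $\operatorname{Re}\zeta\ge1$ and $p\ge1$, it follows that

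$$L(\zeta):=\int_0^\infty f(\theta)e^{-\zeta\theta}d\theta=\sum_j\frac{\hat f(j)}{\zeta-ij}=\sum_j\frac{\hat f(j)(ij/\zeta)^p}{\zeta-ij}.$$

With $l=p+2$, this gives

$$|L(\zeta)|\le C|\zeta|^{-p}\sup_{x>0}x^le^{-b\sqrt x}=C|\zeta|^2\left(\frac{2l}{eb\sqrt{|\zeta|}}\right)^{2l}.$$

Choosing $l=\lfloor b\sqrt{|\zeta|}/2\rfloor$ for large $|\zeta|$, we obtain $|L(\zeta)|\le C|\zeta|^2e^{-b\sqrt{|\zeta|}}$.

The function $\zeta^{-2}L(\zeta)\exp(b\sqrt{2(\zeta-1)})$ is therefore bounded on the line $\operatorname{Re}\zeta=1$, and it has order at most $1/2$ to the right of this line. By the Phragmén–Lindelöf principle, it is bounded in the whole half-plane. For $\xi\ge1$ we have $\operatorname{Re}\sqrt{2(\xi+ix)}\ge\sqrt{\max(2\xi,|x|)}$. Laplace inversion along $\operatorname{Re}\zeta=1+\xi$ thus gives

$$f(\theta)\le C\xi^3\exp\big((1+\xi)\theta-b\sqrt{2\xi}\big)\qquad(\theta>0).$$

Take $\xi=b^2/(2\theta^2)$, and repeat the argument for $f(-\theta)$. We find that $f(\theta)\le C|\theta|^{-6}e^{-b^2/(2|\theta|)}$ near 0. Since $1/(2s)-1/|\theta|$ is bounded for $0<|\theta|\le\pi$,

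$$f\le CF(s),\qquad\text{where }F(x)=x^{-6}e^{-c_0/x}.$$

Put $u=-\frac12\ln F(\sqrt{y^2+s^2})$. We have $F(x)\le CF(x')$ for $0<x\le x'\le2$, so $e^{2u}f\le C$ uniformly in $y\le1$. By (4), $u$ extends holomorphically to $\mathcal A_y$, and $|u|\le C_1/y$ there for some constant $C_1$.

Choose $y=\sqrt{4C_1/k}$. For large $k$, Lemma 3 gives a polynomial $R$ with $|R|\le e^u+1$, whence $\int|R|^2f\le C$. By (4),

$$\ln R(0)^2=2\int u=\frac{2c_0}\pi\ln\frac1y+O(1)=\gamma_0\ln k+O(1).$$

Now (2) gives $\sigma_k^2=O(k^{-\gamma_0})$. □

Both alternatives give sharp conditions on the window. Part (a) below sharpens Proposition 1 of [8] and is a form of the Erdős–Rényi phenomenon [7]. The density in part (b) is of the type studied in [12, 3]. The point is that it is extremal for the covariance class when $\gamma_0\le1$.

**Proposition 4.** *Let $k_n$ be a window.*

*(a) If $\liminf k_n/\ln n<\infty$, then $\limsup|I_n|>0$ a.s. for $Y_n=Z_n-Z_{n-1}$.*

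*(b) The process with spectral density $f=e^{-c_0/s}$ belongs to $\mathcal C(1/2,b)$. If $\liminf k_n/(\ln n)^{1/\gamma_0}<\infty$, then $\limsup|I_n|>0$ a.s. for this process.*

*Proof.* In each case let $N$ run through a sequence along which the ratio is bounded, and let $J$ be the set of integers in $(N/2,N]$. It suffices to show that, for some fixed $K\ge r(0)$ and all large $N$,

$$V_K(k_n,n-1)\ge c/\ln N\qquad(n\in J). \tag{14}$$

Indeed, Lemma 1 then shows that $\max_J|I_n|$ exceeds a fixed positive constant with probability tending to one. Almost surely this happens for infinitely many $N$.

(a) Here $f=|1-z|^2$ and $(1-z)\Phi_k=1-\frac1{k+1}\sum_{j=1}^{k+1}z^j$. Hence $|\Phi_k-\Phi_l|^2f\le4$, and $V_4(k_n,n-1)=1/(k_n+1)-1/n$. This gives (14).

(b) Use the path from the proof of (5), with $w=0$. On its first segment, $\theta=(1+i)x$ and $\operatorname{Re}(c_0/\sin(\theta/2))=c_0/x+O(1)$. The second segment is symmetric. Therefore

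$$|r(j)|\le C\sup_{x>0}e^{-c_0/x-jx}=Ce^{-b\sqrt j}.$$

Lemma 4 with $v=k^{-1/2}$, together with (4), gives

$$\ln\sigma_k^2\ge-c_0\int\frac1{s_v}-O(1)=-\gamma_0\ln k-O(1).$$

Thus $\sigma_{k_n}^2\ge c/\ln N$ on $J$, while $\sigma_{n-1}^2=O(N^{-\gamma_0})$ by Proposition 3. The density $f$ is $K$-regular for some $K$, and $k_n\to\infty$. So Lemma 2 gives (14), with $4K$ in place of $K$. □

Propositions 3 and 4, together with (3), prove Theorem 1 for $a=1/2$. If $a>1/2$, then $\mathcal C(a,b)\subset\mathcal C(1/2,\sqrt{4\pi})$, and the class contains the process of part (a). This completes the proof of Theorem 1.

*Remark 2.* For example, $k_n=\lfloor\ln^2n\rfloor$ works for the whole class $\mathcal C(1/2,b)$ exactly when $b>\sqrt{2\pi}$. The process in part (b) is mixing but deterministic, and this cannot be avoided. By Proposition 3, the condition $k_n/\ln n\to\infty$ suffices for every nondeterministic process in $\mathcal C(1/2,b)$. Among nondeterministic processes, the threshold therefore jumps directly from $\ln n$ to $n-O(n/\ln n)$ as $a$ falls below $1/2$.

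## 5 Polylogarithmic $k_n$ for a single process

We now allow an arbitrary spectral measure with $\sigma_\infty>0$. Lemma 2 is no longer available, and we rule out concentration in narrow peaks by using many orders $k$ together.

*Proof of Theorem 2.* Normalize so that $\sigma_\infty=1$. The Durbin–Levinson recursion gives $\sigma_k^2=\prod_{j>k}(1-\alpha^2(j))^{-1}$. The stated condition is therefore equivalent to $\sigma_k^2-1=o(k^{-\gamma})$, and it is sufficient by (3).

Conversely, suppose that $I_n\to0$ a.s. Let $D$ be the outer function with $|D|^2=f$ and $D(0)=1$. Put $h_k=\Phi_kD$. Its Taylor coefficients are real, $h_k(0)=1$, and $\|h_k-1\|^2\le\sigma_k^2-1\to0$. Define

$$d_k(u)=\big\|\min(|u|,k^{1+\gamma})\big\|.$$

This is subadditive in $u$ and nondecreasing in $k$.

The set $J_k=\{n:k_n=k\}$ satisfies $\ln|J_k|\sim k^\gamma$. Fix $\varepsilon>0$. If $d_k(h_k-h_{n-1})\ge\varepsilon k^{-\gamma/2}$ held throughout $J_k$ for infinitely many $k$, then Lemma 1 with $K=k^{2+2\gamma}$ would contradict $I_n\to0$. Hence for every large $k$ there is $l\ge2k$ with $d_k(h_k-h_l)<\varepsilon k^{-\gamma/2}$. Repeat the argument starting from $l$, and sum the resulting geometric series. As $\varepsilon$ is arbitrary,

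$$d_k(h_k-1)=o(k^{-\gamma/2}). \tag{15}$$

Let $\Pi_q$ be the orthogonal projection onto the span of $1,z,\dots,z^{q-1}$. The part of $h_k-1$ where its modulus exceeds $k^{1+\gamma}$ has $L^1$ norm $o(k^{-1-\gamma})$. Bounding each Fourier coefficient of that part by this norm, we get

$$\|\Pi_{3k}(h_k-1)\|=o(k^{-\gamma/2}). \tag{16}$$

Let $q=3k$ and $k<j\le2k$. The estimates below are uniform in $j$. The function $B_j(z)=z^j\Phi_j(1/z)/\Phi_j(z)$ is a finite Blaschke product, and on $\mathbb T$

$$B_j=z^j\,(D/\bar D)\,(\bar h_j/h_j).$$

Since $|\bar h/h-1|\le2\min(|h-1|,1)$, (15) implies $\|B_{j+q}-z^qB_j\|=o(k^{-\gamma/2})$. Also $\Pi_q(z^qB_j)=0$. Using (16) and the fact that $B_{j+q}$ is holomorphic and bounded by 1 in the disc, we obtain

$$\|\Pi_q(B_{j+q}h_{j+q})\|\le\|\Pi_qB_{j+q}\|+\|\Pi_q(h_{j+q}-1)\|=o(k^{-\gamma/2}). \tag{17}$$

Let $x_{l,i}$ and $y_{l,i}$ be the $i$th Taylor coefficients of $h_l/\sigma_l$ and $B_lh_l/\sigma_l$, and set $y_{l,-1}=0$. With $\alpha=\alpha(l+1)$, the Durbin–Levinson recursion reads

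$$x_{l+1,i}=\frac{x_{l,i}-\alpha y_{l,i-1}}{\sqrt{1-\alpha^2}},\qquad y_{l+1,i}=\frac{y_{l,i-1}-\alpha x_{l,i}}{\sqrt{1-\alpha^2}}.$$

Thus $x_{l+1,i}^2-y_{l+1,i}^2=x_{l,i}^2-y_{l,i-1}^2$. Induction on $q$ gives a coefficient form of the Christoffel–Darboux formula:

$$\sum_{i=0}^{q-1}\big(x_{j+q,i}^2-y_{j+q,i}^2\big)=\sum_{i=0}^{q-1}x_{j+i,i}^2.$$

Since $x_{l,0}=1/\sigma_l$, this identity and (17) yield

$$\sigma_{4k}^{-2}-\sigma_{2k}^{-2}\le\sigma_{j+q}^{-2}-\sigma_j^{-2}\le o(k^{-\gamma})+\sum_{i=1}^{q-1}x_{j+i,i}^2.$$

Average over $k<j\le2k$. By (16), the average of the last sum is at most

$$\frac1k\sum_{l=k}^{5k}\|\Pi_{3k}(h_l-1)\|^2=o(k^{-\gamma}).$$

Hence $\sigma_{4k}^{-2}-\sigma_{2k}^{-2}=o(k^{-\gamma})$. Summing this bound at $k,2k,4k,\dots$ gives $1-\sigma_{2k}^{-2}=o(k^{-\gamma})$. By monotonicity, $\sigma_k^2-1=o(k^{-\gamma})$. □

## References

1. Anderson, T.W.: The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc. **6**, 170–176 (1955)
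2. Babayan, N.M., Ginovyan, M.S.: Asymptotic behavior of the prediction error for stationary sequences. Probability Surveys **20**, 664–721 (2023)
3. Babayan, N.M., Ginovyan, M.S., Taqqu, M.S.: Extensions of Rosenblatt's results on the asymptotic behavior of the prediction error for deterministic stationary sequences. arXiv:2006.00430 (2020)
4. Borichev, A., Kononova, A., Sodin, M.: Notes on the Szegő minimum problem. I. Measures with deep zeroes. arXiv:1902.00874 (2019)
5. Brockwell, P., Davis, R.A.: Time Series: Theory and Methods, 2nd edn. Springer, New York (1991)
6. Carleson, L.: Sets of uniqueness for functions regular in the unit circle. Acta Math. **87**, 325–345 (1952)
7. Erdős, P., Rényi, A.: On a new law of large numbers. J. Analyse Math. **23**, 103–111 (1970)
8. Györfi, L., Sancetta, A.: An open problem on strongly consistent learning of the best prediction for Gaussian processes. In: Akritas, M.G., Lahiri, S.N., Politis, D.N. (eds.) Topics in Nonparametric Statistics, pp. 115–136. Springer (2014)
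9. Hörmander, L.: An Introduction to Complex Analysis in Several Variables, 3rd edn. North-Holland, Amsterdam (1990)
10. Ibragimov, I.A., Solev, V.N.: Asymptotic behavior of the prediction error of a stationary sequence with a spectral density of special type. Theory Probab. Appl. **13**, 703–707 (1968)
11. Máté, A., Nevai, P., Totik, V.: Strong and weak convergence of orthogonal polynomials. Amer. J. Math. **109**, 239–281 (1987)
12. Rosenblatt, M.: Some purely deterministic processes. J. Math. Mech. **6**, 801–810 (1957)
13. Saff, E.B., Totik, V.: Logarithmic Potentials with External Fields. Springer, Berlin (1997)
14. Schäfer, D.: Strongly consistent online forecasting of centered Gaussian processes. IEEE Trans. Inform. Theory **48**, 791–799 (2002)
15. Simon, B.: Orthogonal Polynomials on the Unit Circle, Parts 1 and 2. Amer. Math. Soc., Providence (2005)
16. Slepian, D.: The one-sided barrier problem for Gaussian noise. Bell System Tech. J. **41**, 463–501 (1962)
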